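\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Nearly Optimal Confidence Sequences and UCB Algorithms\\ for Linear Bandits with an Arbitrary Parameter Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that optimism is nearly minimax optimal in stochastic linear bandits, whatever set the parameter is known to lie in. For an arbitrary subset $\Theta$ of the unit ball, we construct a confidence sequence from an adaptive martingale mixture. Its worst-case total width is the smallest possible, and the UCB algorithm that uses it attains the minimax regret for $\Theta$ against adaptively chosen action sets. Both statements hold up to a factor that is polylogarithmic in the horizon $T$ and an additive $\widetilde{\mathcal{O}}(\sqrt T)$, neither of which depends on $\Theta$ or the dimension. Standard guarantees for UCB algorithms involve the product of the dimension and the entropy of $\Theta$, which can be far too large. We give a set on which our algorithm has regret $\widetilde{\mathcal{O}}(T^{5/6})$, while the CMM-UCB algorithm of Flynn et al.\ has linear regret for every choice of mixture distributions. The improvement comes from mixing over linear tests that are built from filtered versions of the actions.
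\end{abstract}

\section{Introduction}

In a stochastic linear bandit, a learner repeatedly selects an action $a_t$ and observes a noisy reward with mean $a_t^\top\theta^*$. The parameter $\theta^*$ is unknown, but the learner usually knows a set $\Theta$ that contains it. This set could be a Euclidean ball. It could also express that some coefficients are sparse, that a matrix has low rank, or that $\theta^*$ is close to one of the parameters seen in earlier tasks.

Upper confidence bound (UCB) algorithms offer a general way to use such knowledge. The learner maintains a confidence sequence $\Theta_t\subseteq\Theta$ and plays the action with the largest plausible reward. The regret is then at most the total width of the confidence intervals at the played actions. \citet{flynn} obtained tighter confidence sequences from adaptive martingale mixtures, and imposed the constraint $\theta^*\in\Theta$ exactly when $\Theta$ is a ball. Their work raises two questions. How tight can a confidence sequence be made for a given $\Theta$? If the tightest one is used, can some other kind of algorithm still do much better than UCB?

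In this work, we answer both questions for every $\Theta$, up to logarithmic factors. Let $\mathrm{Reg}^*_T(\Theta)$ be the minimax expected regret over all algorithms. We construct a confidence sequence with which the usual UCB algorithm satisfies, with probability at least $1-\delta$,
\[
\text{regret}\ \le\ C\,\ln^6(T)\sqrt{1+\ln(\ln(T)/\delta)}\,\Big(\mathrm{Reg}^*_T(\Theta)+\sqrt T\Big).
\]
Here $C$ is universal, and $\Theta$ need not be convex, symmetric or low-dimensional. The total width of our confidence sequence is optimal in the same sense.

The obstacle is that the usual confidence sets have a single radius. If one part of $\theta^*$ has high entropy and another has high dimension, then the first part inflates the radius and the learner pays for it in every direction of the second. We prove that no choice of mixture distributions in the CMM-UCB algorithm of \citet{flynn} avoids this. We keep their general tail bound, but mix over different martingales. These give a hierarchy of radii, each applying to a more strongly filtered version of the actions. The main technical step shows that the squared radius can be halved at each level while losing only a factor $1+\mathcal{O}(1/\ln T)$ and an additive term.

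\section{Related Work}

When $\Theta$ is a ball in $\R^d$, UCB algorithms attain the nearly optimal regret $\widetilde{\mathcal{O}}(d\sqrt T)$ \citep{dani,oful,flynn}. \citet{jin} determined how the minimax regret on the ball depends on the size of adaptively chosen action sets. For other parameter sets, confidence sequences have been built from online regression \citep{o2c}, covering numbers \citep{eluder} and likelihood mixtures \citep{kirschner}. The resulting regret bounds multiply a dimension by an entropy or an online regression regret. They are tight for some sets, such as sparse vectors, but not in general (Sec.~\ref{sec:examples}). We know of no earlier confidence sequence that is nearly optimal for all $\Theta$. \citet{kwik} relate bandits to the closely connected problem of KWIK learning.

The decision-estimation coefficient gives regret bounds for general structured bandits, using algorithms that are not optimistic \citep{dec,chen24}. Its upper and lower bounds can differ by the entropy of the model class. Optimism is known to be suboptimal in an instance-dependent sense \citep{endopt}, and on particular fixed action sets \citep{ids}. \citet{xu} showed that a globally calibrated radius can make GP-UCB and LinUCB polynomially suboptimal. Our Thm.~\ref{thm:sep} rests on a related effect.

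We borrow several ideas. Predictable weights that are nearly orthogonal to nuisance features come from online debiasing \citep{deshpande,khamaru}. Our filters are versions of the least mean squares filter, and Lemma~\ref{lem:filter} is a form of its classical energy relation \citep[see][]{hassibi}. We use the elliptical potential argument as in \citet{oful}. The lower bound that certifies optimality uses actions that are orthogonal to current estimates. Steering of this kind appears in lower bounds for self-normalised martingales \citep{lattimore,chen26}.

\section{Problem Statement and Background}

Let $\B$ be the closed Euclidean unit ball in $\R^d$. The learner knows a non-empty set $\Theta\subseteq\B$ and a horizon $T\ge3$. We identify each action with its feature vector. In round $t$, the learner is shown a non-empty compact set $\mathcal{A}_t\subseteq\B$, which may depend on $\theta^*\in\Theta$ and on the past. It selects $a_t\in\mathcal{A}_t$ and observes $r_t=a_t^\top\theta^*+\xi_t$. Conditionally on everything up to and including $a_t$, the noise satisfies $\E[\exp(\lambda\xi_t)]\le\exp(\lambda^2/2)$ for all $\lambda\in\R$. These are the assumptions of \citet{flynn}, with the noise level and norm bounds set to one.

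An \emph{environment} consists of $\theta^*\in\Theta$ and rules for generating the action sets and the noise. We write
\[
\Delta(a_t)=\max_{a\in\mathcal{A}_t}(a-a_t)^\top\theta^*,\qquad \Delta_{1:T}=\sum_{t=1}^T\Delta(a_t),\qquad \mathrm{Reg}_T^*(\Theta)=\inf_{\text{algorithms}}\ \sup_{\text{environments}}\E[\Delta_{1:T}].
\]
The matrix $\Phi_t\in\R^{t\times d}$ has rows $a_1^\top,\dots,a_t^\top$, and $\bm r_t=(r_1,\dots,r_t)^\top$. Throughout, $\ell=\lceil\log_2T\rceil+3$, and $C$ is a universal constant that may change from line to line.

\paragraph{Confidence Sequences.} Let $\Theta_0=\Theta$, and let $\Theta_t\subseteq\Theta$ be computed from the first $t$ rounds. These sets form a $(1-\delta)$-confidence sequence if, for every algorithm and environment, $\theta^*\in\Theta_t$ for all $t$ with probability at least $1-\delta$. The \emph{width} in round $t$ is
\[
w_t=\sup_{\theta,\theta'\in\Theta_{t-1}}a_t^\top(\theta-\theta'),
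\]
with $w_t=0$ if $\Theta_{t-1}$ is empty. The \emph{total width} is $\sum_{t\le T}w_t$.

\paragraph{Entropy Modulo a Subspace.} For an integer $k\ge0$ and $\eps>0$, define
\[
H_k(\eps)=\min\big\{\ln|\mathcal{C}|\ :\ \Theta\subseteq\mathcal{C}+F+\eps\B,\ \ \mathcal{C}\subset\R^d\text{ finite},\ \ F\text{ a subspace},\ \dim F\le k\big\}.
\]
This is the metric entropy that remains after the best $k$ directions are ignored. It is non-increasing in $k$ and $\eps$, and $H_d(\eps)=0$. Our bounds are stated in terms of
\[
D(\eps)=\max_{k\ge0}\,(k+1)H_k(\eps),\qquad \eps_T=\inf\big\{\eps>0\ :\ kH_k(\eps)\le T\eps^2\text{ for all }k\ge1\big\}.
\]
Note that $\eps_T\le1$.

\section{UCB Algorithms for Linear Bandits}

Given a confidence sequence, the LinUCB rule plays
\[
a_t\in\argmax_{a\in\mathcal{A}_t}\ \sup_{\theta\in\Theta_{t-1}}a^\top\theta ,
\]
or any action if $\Theta_{t-1}$ is empty. If $\theta^*\in\Theta_{t-1}$, then the best expected reward in $\mathcal{A}_t$ is at most $\sup_{\theta\in\Theta_{t-1}}a_t^\top\theta$. Therefore
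\begin{equation}\label{eq:optimism}
\theta^*\in\Theta_{t-1}\quad\Longrightarrow\quad\Delta(a_t)\le w_t .
\end{equation}
We use this rule unchanged. All of the work goes into the confidence sequence.

\section{Confidence Sequences from Martingale Mixtures}\label{sec:cs}

We first describe a family of confidence sequences, and then choose one that suits $\Theta$. Fix $\delta\in(0,1)$ and $\eps>0$, and set
\[
\lambda=\frac1{6\ell},\qquad \iota=1+\ln\frac{\ell}{\delta},\qquad \tau_j=16\,\ell\,\iota\,2^j\quad(j=0,\dots,\ell).
\]

\subsection{Mixtures of Linear Tests}

An \emph{instrument} is a real sequence $g_1,g_2,\dots$ in which $g_t$ is a measurable function of $a_1,\dots,a_t$. We write $\bm g_t=(g_1,\dots,g_t)^\top$. Let $P$ be a distribution on finitely many instruments that is invariant under $g\mapsto-g$. Define
\begin{equation}\label{eq:set}
\Theta_t=\Big\{\theta\in\Theta\ \Big|\ \E_{g\sim P}\Big[\exp\Big(\lambda\,\bm g_t^\top(\bm r_t-\Phi_t\theta)-\tfrac{\lambda^2}{2}\|\bm g_t\|^2\Big)\Big]\le\tfrac1\delta\Big\}.
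\end{equation}
This is the intersection of $\Theta$ with one convex constraint. At $\theta=\theta^*$, the expectation over $P$ is a non-negative supermartingale that starts at one. By Ville's inequality \citep{ville}, \eqref{eq:set} is a $(1-\delta)$-confidence sequence. This is an instance of Thm.~5.1 of \citet{flynn}, since the laws of $\bm g_t$ form an adaptive sequence of mixture distributions.

The tests in \eqref{eq:set} are linear in the residuals, so the rewards cancel when two parameters are compared.

\begin{lemma}\label{lem:pair}
Let $\theta,\theta'\in\Theta_{t-1}$, and let $g$ be an instrument with $P(g)\ge p>0$. Then
\[
\bm g_t^\top\Phi_t(\theta-\theta')\le\lambda\|\bm g_t\|^2+\frac{1+2\ln(1/(p\delta))}{\lambda}.
\]
\end{lemma}
\begin{proof}
In \eqref{eq:set} at time $t-1$, keep only the term $g$ for $\theta'$ and only the term $-g$ for $\theta$. Taking logarithms and adding gives $\lambda\bm g_{t-1}^\top\Phi_{t-1}(\theta-\theta')\le\lambda^2\|\bm g_{t-1}\|^2+2\ln(1/(p\delta))$. For round $t$, use $g_ta_t^\top(\theta-\theta')\le2|g_t|\le\lambda g_t^2+1/\lambda$.
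\end{proof}

\subsection{Choosing the Mixture Distribution}\label{sec:choice}

To separate $\theta$ from $\theta'$, we would like to use $\bm g_t=\Phi_t(\theta-\theta')$. Including all such instruments costs the full entropy of $\Theta$. A cheaper instrument knows $\theta-\theta'$ only modulo a subspace, and the unknown component could cancel the signal. We therefore pass the instrument through a causal filter that suppresses this component.

\paragraph{Covers.} For $j=0,\dots,\ell$, let $k_j$ be the smallest $k$ with $H_k(\eps)\le2^{j-1}$. Choose a cover $\Theta\subseteq\mathcal{C}_j+F_j+\eps\B$ with $\dim F_j\le k_j$ and $\ln|\mathcal{C}_j|\le2^{j-1}$. Let $\Pi_j$ be the orthogonal projection onto $F_j^\perp$. We have
\begin{equation}\label{eq:covers}
|\mathcal{C}_0|=1\qquad\text{and}\qquad 2^jk_j\le2D(\eps).
\end{equation}
The first claim holds because $\ln2>1/2$. The second holds because $H_{k_j-1}(\eps)>2^{j-1}$ when $k_j\ge1$.

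\paragraph{Filters.} Each level $j$ has filtered actions $\psi_{j,1},\dots,\psi_{j,t}\in\R^d$, which form the rows of a matrix $\Psi_j$. They define $d\times d$ matrices $V_{j,s}$ and $t\times t$ matrices $W_j$ and $G$ by
\begin{equation}\label{eq:VW}
V_{j,s}=\frac{\tau_j}{8}\Big(I+\frac{\Pi_j}{\eps^2}\Big)+\sum_{i\le s}\psi_{j,i}\psi_{j,i}^\top,\qquad (W_j)_{is}=\psi_{j,i}^\top V_{j,\max(i,s)}^{-1}\psi_{j,s},\qquad G=\frac1{\lambda^2}\sum_{j=0}^\ell\tau_jW_j .
\end{equation}
Let $K$ be the lower triangular matrix with $K+K^\top=G$. We require that
\begin{equation}\label{eq:fixed}
\Psi_j=R_j\Phi_t,\qquad\text{where}\quad R_j=(I+K/\tau_j)^{-1},\qquad j=0,\dots,\ell.
\end{equation}
All levels share the same $K$, which is what prevents losses from compounding between levels. It also makes \eqref{eq:fixed} an implicit equation. App.~\ref{app:filters} shows that it can be solved one round at a time.

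\begin{lemma}\label{lem:exist}
There are measurable functions $\psi_{j,s}$ of $a_1,\dots,a_s$ such that \eqref{eq:fixed} holds for every $t$. The matrix $G$ is positive semi-definite. The matrices $W_j,G,K,R_j$ at time $t-1$ are the upper left blocks of those at time $t$.
\end{lemma}

\paragraph{Instruments.} For $c\in\R^d$, let $\bm y_j(c)\in\R^t$ have entries
\begin{equation}\label{eq:y}
\bm y_j(c)_s=\frac{\tau_j}{8\eps^2}\,\psi_{j,s}^\top V_{j,s}^{-1}\Pi_jc .
\end{equation}
To sample from $P$, draw $j$ uniformly from $\{1,\dots,\ell\}$, draw $c,c'$ independently and uniformly from $\mathcal{C}_j$, and take
\begin{equation}\label{eq:instrument}
\bm g_t=R_{j-1}\,\bm y_j(c-c').
\end{equation}
This is an instrument because $R_{j-1}$ is lower triangular. Swapping $c$ and $c'$ changes its sign, so $P$ is symmetric. From now on, \emph{our confidence sequence} means \eqref{eq:set} with this $P$.

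\section{Regret Bounds}

We begin with a bound that depends on the observed actions. We then bound it in terms of $\Theta$ alone, and show that the result cannot be improved by more than logarithmic factors.

\subsection{Data-Dependent Regret Bounds}

\begin{theorem}\label{thm:dep}
For all actions in $\B$, all rewards and all $t\le T$, our confidence sequence satisfies $w_t^2\le16\,\ell\,G_{tt}$. Hence, with probability at least $1-\delta$, LinUCB has $\Delta_{1:T}\le4\sum_{t=1}^T\sqrt{\ell\,G_{tt}}$.
\end{theorem}

\begin{proof}[Proof sketch]
For $\theta,\theta'\in\Theta_{t-1}$, let $\bm f=\Phi_t(\theta-\theta')$ and $B_j=1+\bm f^\top R_j\bm f/\tau_j$. The increment $B_{j-1}-B_j$ splits into a part that depends only on the $j$th cover and a remainder. Lemma~\ref{lem:pair} controls the first part. The remainder contains one term that may be large, but this term has a favourable sign. We obtain $B_{j-1}\le(1+1/\ell)B_j+1$, so $B_0\le4\ell$. The full proof is in App.~\ref{app:dep}.
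\end{proof}

\subsection{Data-Independent Regret Bounds}

The next theorem is our main result. It is proved in App.~\ref{app:indep}.

\begin{theorem}\label{thm:main}
For every $\Theta$, every $\eps>0$, all actions in $\B$ and all rewards, our confidence sequence satisfies
\begin{equation}\label{eq:main}
\sum_{t=1}^Tw_t^2\le C\ell^4\big(\ell^2\iota\,D(\eps)+T\eps^2\big).
\end{equation}
If $\eps=4\max(\eps_T,\sqrt{\ell/T})$, then
\begin{equation}\label{eq:main2}
\sum_{t=1}^Tw_t\le C\ell^3\sqrt\iota\,\big(T\eps_T+\sqrt{\ell T}\big),
\end{equation}
and with probability at least $1-\delta$ the regret of LinUCB obeys the same bound.
\end{theorem}

The width bounds are deterministic and do not require the actions to come from LinUCB. They therefore apply to any adaptively collected regression data.

\subsection{Optimality}

To compare with other algorithms and other confidence sequences, we need a lower bound. Its proof is in App.~\ref{app:lower}.

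\begin{theorem}\label{thm:lower}
Let $\gamma=2^{-17}\eps_T/\ell^3$. For every $\Theta$ and every algorithm, there is an environment with rewards in $\{-1,1\}$ in which the expected number of rounds with $\Delta(a_t)\ge\gamma$ is at least $T/4$.
\end{theorem}

\begin{corollary}\label{cor:opt}
For every non-empty $\Theta\subseteq\B$, the following hold.
\begin{enumerate}
\item[(a)] With our confidence sequence and $\eps$ as in \eqref{eq:main2}, LinUCB satisfies $\Delta_{1:T}\le C\ell^6\sqrt\iota\,(\mathrm{Reg}_T^*(\Theta)+\sqrt T)$ with probability at least $1-\delta$.
\item[(b)] If $\delta\le1/8$, then every $(1-\delta)$-confidence sequence has expected total width at least $2^{-20}T\eps_T/\ell^3$ for some algorithm and environment.
\end{enumerate}
\end{corollary}
\begin{proof}
Thm.~\ref{thm:lower} gives $\mathrm{Reg}_T^*(\Theta)\ge\gamma T/4$, and (a) follows from \eqref{eq:main2}. For (b), apply Thm.~\ref{thm:lower} to LinUCB run with the given confidence sequence. By \eqref{eq:optimism}, the expected number of rounds with $w_t\ge\gamma$ is at least $T/4-\delta T\ge T/8$.
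\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{Structured Parameter Sets.} By \eqref{eq:main}, the regret is $\widetilde{\mathcal{O}}(\sqrt{TD(\eps)}+T\eps)$ for whichever $\eps$ we choose. In this section, $\widetilde{\mathcal{O}}$ hides logarithms of $T$, $d$ and $1/\delta$.
\begin{itemize}
\item Suppose $\theta^*$ is within Euclidean distance $\eps_0$ of an $s$-sparse vector. Since $D(\eps)\le dH_0(\eps)$, taking $\eps=\eps_0+T^{-1/2}$ gives regret $\widetilde{\mathcal{O}}(\sqrt{sdT}+\eps_0T)$. No power of $d$ multiplies $\eps_0$.
\item Suppose $\|\theta^*\|_1\le1$. Maurey's bound $H_0(\eps)\le C\ln(2d)/\eps^2$ \citep{pisier} gives regret $\widetilde{\mathcal{O}}(d^{1/4}T^{3/4})$.
\item Suppose $\theta^*$ has $p$ dense coordinates and $n$ further coordinates, of which at most $s$ are non-zero. At $\eps=T^{-1/2}$, we have $H_k(\eps)=\widetilde{\mathcal{O}}(p+s)$ for $k<p$ and $H_k(\eps)=\widetilde{\mathcal{O}}(s)$ for $k\ge p$. The regret is $\widetilde{\mathcal{O}}(\sqrt{(p^2+sn)T})$, whereas dimension times entropy gives $\widetilde{\mathcal{O}}(\sqrt{(p+n)(p+s)T})$.
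\end{itemize}

\paragraph{Comparison with CMM-UCB.} With $\Theta$ in place of the ball, the confidence sets of \citet{flynn} are
\begin{equation}\label{eq:cmm}
\{\theta\in\Theta\mid L_t(\theta)\le1/\delta\},\qquad L_t(\theta)=\E_{\bm f\sim P_t}\exp\Big(\tfrac12\|\Phi_t\theta-\bm r_t\|^2-\tfrac12\|\bm f-\bm r_t\|^2\Big).
\end{equation}
Here $P_t$ is a distribution on $\R^t$ that is computed before $r_t$ is seen, and its marginal on the first $t-1$ coordinates is $P_{t-1}$. We do not require it to be Gaussian.

\begin{theorem}\label{thm:sep}
Let $p$ exceed a universal constant, let $n=p^2$ and $T\ge p^3$, and let
\[
\Theta=\big\{(u,v)\in\R^p\times\R^n\ :\ \|u\|\le\tfrac12,\ \ v\in\{e_1/2,\dots,e_n/2\}\big\}.
\]
For every choice of $(P_t)$ and $\delta$, there is an environment with standard Gaussian noise in which LinUCB with the sets \eqref{eq:cmm} has $\Delta_{1:T}\ge p^{3/2}\sqrt T/50$ with probability at least $1/2$.
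\end{theorem}

The proof is in App.~\ref{app:sep}. On this set, our regret is $\widetilde{\mathcal{O}}(p\sqrt T)$ by the third example. At $T=p^3$ this is $\widetilde{\mathcal{O}}(T^{5/6})$, while the regret with \eqref{eq:cmm} is linear.

\section{Conclusion}

For every parameter set, we constructed an adaptive martingale mixture whose confidence sequence has nearly optimal total width. With it, LinUCB is nearly minimax optimal among all algorithms.

The result is statistical rather than computational. The mixture can have exponentially many components, and the filters are defined through a fixed point. Our notion of optimality allows adaptively chosen action sets and arbitrary sub-Gaussian noise, and we make no optimality claim for a given fixed action set. We have not optimised the powers of $\ln T$, and on the Euclidean ball the bounds of \citet{flynn} are sharper. It would be useful to find efficient versions of our confidence sequence for convex sets such as the $\ell_1$ ball.

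\appendix

\section{Construction of the Filters}\label{app:filters}

We start with two lemmas that hold whether or not \eqref{eq:fixed} is satisfied.

\begin{lemma}\label{lem:filter}
Let $K$ be lower triangular with $K+K^\top=G\succeq0$, and let $\tau>0$. Then $R=(I+K/\tau)^{-1}$ exists, and for every $\bm f$ the vector $\bm h=R\bm f$ satisfies
\[
\bm h^\top\bm f=\|\bm h\|^2+\frac{\bm h^\top G\bm h}{2\tau}\qquad\text{and}\qquad\|\bm h\|\le\|\bm f\|.
\]
\end{lemma}
\begin{proof}
The matrix $I+K/\tau$ is triangular with positive diagonal. Multiplying $\bm f=\bm h+K\bm h/\tau$ by $\bm h^\top$ gives the identity. It implies $\|\bm h\|^2\le\|\bm h\|\|\bm f\|$.
\end{proof}

\begin{lemma}\label{lem:ridge}
Let $\Psi_j\in\R^{t\times d}$ be arbitrary, and define $W_j$ and $\bm y_j$ by \eqref{eq:VW} and \eqref{eq:y}.
\begin{enumerate}
\item[(a)] $W_j\succeq0$.
\item[(b)] Suppose $\|v\|\le2$ and $\|\Pi_j(v-c)\|\le2\eps$. Then $\bm h=\Psi_jv$ and $\bm e=\bm h-\bm y_j(c)$ satisfy
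\[
\bm e\bm e^\top\preceq(\tau_j+\|\bm h\|^2)W_j\qquad\text{and}\qquad\bm e^\top\bm h\ge-\tau_j/2 .
\]
\item[(c)] If $\|\Psi_j\|_F^2\le T$, then $\tau_j\tr W_j\le\ell k_j\tau_j+8T\eps^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the index $j$. Let $q_s=V_s^{-1}\psi_s$, and let $Z$ be the matrix whose $s$th row is
\[
\Big(\sqrt{\tau/8}\;q_s,\ \ \sqrt{\tau/8}\;\Pi q_s/\eps,\ \ \big(\mathbf 1\{i\le s\}\,\psi_i^\top q_s\big)_{i\le t}\Big)\in\R^d\times\R^d\times\R^t .
\]
For $i\le s$, we have $(ZZ^\top)_{is}=q_i^\top V_iq_s=\psi_i^\top q_s=W_{is}$. So $W=ZZ^\top$, which proves (a).

For (b), let $u_0=(\sqrt{\tau/8}\,v,\ \sqrt{\tau/8}\,\Pi(v-c)/\eps,\ 0)$ and $u_1=(0,0,\bm h)$. These vectors are orthogonal, and $\|u_0\|^2\le\tau$. The $s$th entry of $Z(u_0+u_1)$ is
\[
q_s^\top V_sv-\frac{\tau}{8\eps^2}q_s^\top\Pi c=h_s-\bm y(c)_s .
\]
Thus $\bm e=Z(u_0+u_1)$, which gives the first claim. Next,
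\[
\bm h^\top Zu_1=\sum_{i\le s}W_{is}h_ih_s\ge\tfrac12\bm h^\top W\bm h\qquad\text{and}\qquad\bm h^\top Zu_0\ge-\sqrt{\tau\,\bm h^\top W\bm h}.
\]
The sum of the two right-hand sides is at least $-\tau/2$.

For (c), the matrix determinant lemma gives $\det V_{s-1}/\det V_s=1-W_{ss}$. Hence
\[
\tr W\le\ln\frac{\det V_t}{\det V_0}=\ln\det(I+\Psi V_0^{-1}\Psi^\top)\le\ln\det(I+X+Y),
\]
where $X=(8/\tau)\Psi(I-\Pi)\Psi^\top$ and $Y=(8\eps^2/\tau)\Psi\Psi^\top$. By concavity of $\ln\det$, this is at most $\ln\det(I+X)+\tr Y$. The matrix $X$ has rank at most $k_j$ and eigenvalues at most $8T/\tau\le T$. Also $\ln(1+T)\le\ell$ and $\tr Y\le8T\eps^2/\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Suppose that \eqref{eq:fixed} holds at time $t-1$. Take any candidate $(\psi_{0,t},\dots,\psi_{\ell,t})\in(\sqrt t\,\B)^{\ell+1}$ and form $W_j$, $G$ and $K$. Their upper left blocks are the matrices from time $t-1$. Lemma~\ref{lem:ridge}(a) gives $G\succeq0$, so each $R_j$ exists and is a contraction by Lemma~\ref{lem:filter}. Since $K$ is lower triangular, the upper left block of $R_j$ is also unchanged. The first $t-1$ rows of \eqref{eq:fixed} therefore still hold.

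The last row of $R_j\Phi_t$ is continuous in the candidate and has norm at most $\|\Phi_t\|_F\le\sqrt t$. These last rows define a continuous map from $(\sqrt t\,\B)^{\ell+1}$ to itself. By Brouwer's theorem it has a fixed point, and any fixed point solves \eqref{eq:fixed}. We take the lexicographically smallest one. This choice is measurable, since the set of fixed points is compact and has a closed graph as a function of the actions and earlier rows.
\end{proof}

\section{Width and Regret Bounds}

\subsection{Proof of Theorem~\ref{thm:dep}}\label{app:dep}

Fix $t\le T$ and $\theta,\theta'\in\Theta_{t-1}$. All matrices are taken at time $t$. Define
\[
v=\theta-\theta',\qquad\bm f=\Phi_tv,\qquad\bm h_j=R_j\bm f=\Psi_jv,\qquad B_j=1+\bm h_j^\top\bm f/\tau_j .
\]
By Lemma~\ref{lem:filter},
\begin{equation}\label{eq:energy}
\tau_j+\|\bm h_j\|^2+\frac{\bm h_j^\top G\bm h_j}{2\tau_j}=\tau_jB_j .
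\end{equation}
For each $j$, the $j$th cover provides $c_j,c_j'\in\mathcal{C}_j$ with $\|\Pi_j(v-(c_j-c_j'))\|\le2\eps$. Let $\bm e_j=\bm h_j-\bm y_j(c_j-c_j')$. Lemma~\ref{lem:ridge}(b), \eqref{eq:energy} and $\tau_jW_j\preceq\lambda^2G$ give
\begin{equation}\label{eq:e}
\bm e_j\bm e_j^\top\preceq\lambda^2B_jG\qquad\text{and}\qquad\bm e_j^\top\bm h_j\ge-\tau_j/2 .
\end{equation}

\begin{lemma}\label{lem:step}
For $j=1,\dots,\ell$, we have $B_{j-1}\le(1+1/\ell)B_j+1$.
\end{lemma}
\begin{proof}
Write $\tau,B,\bm h,\bm e$ for $\tau_j,B_j,\bm h_j,\bm e_j$, and let $R=R_{j-1}=(I+2K/\tau)^{-1}$. Since $I+K/\tau=\frac12(I+R^{-1})$, we have
\[
\bm h_{j-1}=R(I+K/\tau)\bm h=\tfrac12(\bm h+R\bm h).
\]
Split $R\bm h=\bm g+\bm z$, where $\bm g=R\bm y_j(c_j-c_j')$ and $\bm z=R\bm e$. Using $\tau_{j-1}=\tau/2$, we obtain
\begin{equation}\label{eq:increment}
B_{j-1}=B+\frac{\bm z^\top\bm f+\bm g^\top\bm f}{\tau}.
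\end{equation}

We first bound $\bm z^\top\bm f$. Let $S=\|\bm z\|^2+\bm z^\top G\bm z/\tau$. Lemma~\ref{lem:filter} with parameter $\tau/2$ and \eqref{eq:e} give
\[
S=\bm z^\top\bm e\le\lambda\sqrt{B\,\bm z^\top G\bm z}\le\lambda\sqrt{B\tau S},\qquad\text{so}\qquad S\le\lambda^2\tau B .
\]
Now use $\bm f=\bm h+K\bm h/\tau$, $K=G-K^\top$ and $K\bm z/\tau=(\bm e-\bm z)/2$. These give
\[
\bm z^\top\bm f=\bm z^\top\bm h+\frac{\bm z^\top G\bm h}{\tau}-\frac{(K\bm z)^\top\bm h}{\tau}=\frac32\bm z^\top\bm h+\frac{\bm z^\top G\bm h}{\tau}-\frac12\bm e^\top\bm h .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:energy}, the first two terms on the right sum to at most
\[
\frac32\|\bm z\|\|\bm h\|+\sqrt2\sqrt{\frac{\bm z^\top G\bm z}{\tau}}\sqrt{\frac{\bm h^\top G\bm h}{2\tau}}\le2\sqrt S\sqrt{\tau B}\le2\lambda\tau B .
\]
The last term is at most $\tau/4$ by \eqref{eq:e}. Hence $\bm z^\top\bm f\le2\lambda\tau B+\tau/4$.

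We now bound $\bm g^\top\bm f$. The vector $\bm g$ comes from an instrument \eqref{eq:instrument} of probability at least $p=1/(\ell|\mathcal{C}_j|^2)$. Since $j\ge1$ and $\ln(\ell/\delta)\ge1$,
\[
1+2\ln\frac1{p\delta}\le1+2\ln\frac\ell\delta+2^{j+1}\le2^{j+1}\iota=\tfrac34\lambda\tau .
\]
Also $\|\bm g\|\le\|R\bm h\|+\|\bm z\|\le2\sqrt{\tau B}$. Lemma~\ref{lem:pair} therefore gives $\bm g^\top\bm f\le4\lambda\tau B+3\tau/4$.

Substituting both bounds into \eqref{eq:increment} yields $B_{j-1}\le(1+6\lambda)B+1$, and $6\lambda=1/\ell$.
\end{proof}

Since $\|\bm f\|^2\le4T\le\tau_\ell$, we have $B_\ell\le2$. Applying Lemma~\ref{lem:step} $\ell$ times and using $\ell\ge5$ gives
\[
B_0\le(1+1/\ell)^\ell(\ell+2)\le4\ell .
\]
It remains to show that $f_t=a_t^\top v$ satisfies $|f_t|\le2\sqrt{B_0G_{tt}}$. This is immediate if $G_{tt}\ge1$, because $|f_t|\le2$ and $B_0\ge1$.

Suppose $G_{tt}<1$ and write $\bm h=\bm h_0$. The last row of $\bm f=\bm h+K\bm h/\tau_0$ reads
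\[
f_t=\Big(1-\frac{G_{tt}}{2\tau_0}\Big)h_t+\frac{(G\bm h)_t}{\tau_0}.
\]
Since $|\mathcal{C}_0|=1$, we have $\bm h=\bm e_0$, so $|h_t|\le\lambda\sqrt{B_0G_{tt}}$ by \eqref{eq:e}. By \eqref{eq:energy},
\[
|(G\bm h)_t|\le\sqrt{G_{tt}\,\bm h^\top G\bm h}\le\tau_0\sqrt{2B_0G_{tt}} .
\]
Thus $|f_t|\le(\lambda+\sqrt2)\sqrt{B_0G_{tt}}\le2\sqrt{B_0G_{tt}}$. This proves $w_t^2\le16\ell G_{tt}$, and the regret bound follows from \eqref{eq:optimism}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:indep}

Take all matrices at time $T$. Each $R_j$ is a contraction, so $\|\Psi_j\|_F^2\le T$. Thm.~\ref{thm:dep}, Lemma~\ref{lem:ridge}(c) and \eqref{eq:covers} give
\[
\sum_{t=1}^Tw_t^2\le16\ell\tr G\le\frac{16\ell}{\lambda^2}\sum_{j=0}^\ell\big(\ell k_j\tau_j+8T\eps^2\big)\le576\,\ell^3(\ell+1)\big(32\ell^2\iota D(\eps)+8T\eps^2\big).
\]
This is \eqref{eq:main}.

Now let $\eps=4\max(\eps_T,\sqrt{\ell/T})$ and $\eps'=\eps/2>\eps_T$. For $k\ge1$, we have $(k+1)H_k(\eps)\le2kH_k(\eps')\le2T\eps'^2$. For $k=0$, take a cover that attains $H_1(\eps')$. The projection of $\Theta$ onto its subspace lies in a segment of length two, which is within $\eps'$ of a grid of $\lceil1/\eps'\rceil$ points. Hence
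\[
H_0(\eps)\le H_1(\eps')+\ln\lceil1/\eps'\rceil\le T\eps'^2+\ell\le2T\eps'^2 .
\]
So $D(\eps)\le T\eps^2$. Then \eqref{eq:main2} follows from \eqref{eq:main} and $\sum_tw_t\le(T\sum_tw_t^2)^{1/2}$. The regret bound follows from \eqref{eq:optimism}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this section, $r_t\in\{-1,1\}$ has conditional mean $a_t^\top\theta^*$. The noise is $1$-sub-Gaussian by Hoeffding's lemma. We write $\Pi_E$ for the orthogonal projection onto a subspace $E$. A \emph{flat} is an affine subspace.

We may assume $\eps_T>0$. Let $\eps=\eps_T/2$, so that $\gamma=2^{-16}\eps/\ell^3$. By the definition of $\eps_T$, there is a $k\ge1$ such that $H=H_k(\eps)$ satisfies
\begin{equation}\label{eq:kH}
kH>T\eps^2 .
\end{equation}
Let $p$ be the largest integer such that no subspace $\mathcal{V}$ of dimension at most $p$ has $\Theta\subseteq\mathcal{V}+(\eps/4)\B$. Since $H>0$, we have $p\ge k\ge1$.

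\subsection{The Case $p\ge T\eps^2/(2^{29}\ell^3)$}

We embed a multi-armed bandit, using the volume argument behind barycentric spanners \citep{ak}. Choose $\theta_0,\dots,\theta_p\in\Theta$ spanning a parallelepiped whose $(p+1)$-dimensional volume is at least half of the supremum over all such choices. The supremum is positive by the definition of $p$.

Let $\mathcal{V}_i$ be the span of the $\theta_j$ with $j\ne i$. Some point of $\Theta$ is further than $\eps/4$ from $\mathcal{V}_i$. Exchanging it for $\theta_i$ cannot more than double the volume, so $\dist(\theta_i,\mathcal{V}_i)\ge\eps/8\ge\gamma$. Hence there are $x_0,\dots,x_p\in\B$ with $x_i^\top\theta_j=\gamma\mathbf 1\{i=j\}$. We offer these actions in every round.

Let $\mathbb{Q}$ be the law of the history when all rewards are fair signs. Under $\mathbb{Q}$, some $x_i$ is played at most $T/(p+1)\le T/2$ times in expectation. Let $\mathbb{P}_i$ be the law of the history under $\theta^*=\theta_i$. Then
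\[
\mathrm{KL}(\mathbb{Q}\,\|\,\mathbb{P}_i)\le-\frac{T}{2(p+1)}\ln(1-\gamma^2)\le\frac{T\gamma^2}{p}\le\frac18 .
\]
By Pinsker's inequality, $x_i$ is played at most $3T/4$ times in expectation under $\mathbb{P}_i$. Every other action has regret $\gamma$, which proves the theorem in this case.

\subsection{The Case $p<T\eps^2/(2^{29}\ell^3)$}

Now $H>2^{29}\ell^3$, $\eps>T^{-1/2}$ and $p+1\le T$. There is a subspace $\mathcal{V}$ of dimension at most $T$ with $\Theta\subseteq\mathcal{V}+(\eps/4)\B$. Let $U$ be a maximal $(\eps/4)$-separated subset of $\Pi_{\mathcal V}\Theta$. Then $\Theta\subseteq U+(\eps/2)\B$. A volume bound gives $|U|\le(9\sqrt T)^T$, so $\ln(1+\ln|U|)\le2\ell$.

All actions will lie in $\mathcal{V}$. Each point of $U$ then gives the same rewards as a point of $\Theta$, so we may take the parameter from $U$. Set
\[
\eta=\frac1{8\sqrt\ell},\qquad n_0=2^{12}\eta^{-4}=2^{24}\ell^2,\qquad h=\frac H{2\ell^2},\qquad\kappa=\frac k{2\ell^2}.
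\]

\begin{lemma}\label{lem:blocks}
There are $\rho>\eps/2$, integers $n\ge n_0$ and $M\ge\kappa/n$, a subspace $\mathcal{W}\subseteq\mathcal{V}$, mutually orthogonal subspaces $E_1,\dots,E_M\subseteq\mathcal{W}$ and non-empty sets $S_1,\dots,S_M\subseteq U$ such that, for each $j$:
\begin{enumerate}
\item[(i)] $\Pi_{\mathcal W}S_j$ has diameter at most $\rho$;
\item[(ii)] for every flat $A\subseteq E_j$ of dimension at most $n$, at most a fraction $e^{-h}$ of the points $u\in S_j$ have $\dist(\Pi_{E_j}u,A)\le\eta\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
We describe a procedure that either finds these objects or produces a cover of $\Theta$ that is too small to exist. It maintains a growing subspace $F\subseteq\mathcal{V}$ and a partition of $U$ into cells. Initially, $F=\{0\}$ and there is one cell.

The procedure has one \emph{phase} for each $\rho=2,1,\frac12,\dots$ with $\rho>\eps/2$, so there are at most $\ell$ phases. At the start of phase $\rho$, the set $\Pi_{F^\perp}Q$ has diameter at most $\rho$ for every cell $Q$. We give each cell the flat $A_Q=\mathcal{V}$. We then run one \emph{stage} for each $n=2^{\ell-1},2^{\ell-2},\dots$ with $n\ge n_0$, so there are at most $\ell$ stages per phase. At the start of stage $n$, every $A_Q$ has dimension at most $2n$.

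\emph{Stage $n$.} Let $E(Q)$ be the projection onto $F^\perp$ of the direction space of $A_Q$, for the current $F$. Call $Q$ \emph{spread} if some non-empty $S\subseteq Q$ satisfies (ii) with the subspace $E(Q)$. While there is a spread cell, record the pair $(S,E(Q))$ and replace $F$ by $F+E(Q)$. The recorded subspaces are mutually orthogonal. If $M=\lceil\kappa/n\rceil$ pairs are recorded in this stage, then the lemma holds, with $\mathcal{W}=\mathcal{V}\cap F^\perp$ for the value of $F$ at the start of the stage.

Otherwise, $\dim F$ has grown by at most $2n(M-1)\le2\kappa$, and no cell is spread. Fix a cell $Q$ and write $E=E(Q)$. For every non-empty subset of $Q$, there is a flat $A\subseteq E$ of dimension at most $n$ such that more than a fraction $e^{-h}$ of the subset has $\dist(\Pi_Eu,A)\le\eta\rho$. Repeatedly removing such points splits $Q$ into at most $e^h(1+\ln|U|)$ new cells. A new cell $Q'$ that was removed using $A$ receives the flat $A_{Q'}=A+\Pi_{(F+E)^\perp}o$, where $o$ is any point of $A_Q$. For $u\in Q'$,
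\[
\dist(u,A_{Q'}+F)^2=\dist(u,A_Q+F)^2+\dist(\Pi_Eu,A)^2\le\dist(u,A_Q+F)^2+\eta^2\rho^2 .
\]

\emph{End of a phase.} Enlarging $F$ never increases these distances. After the stages, every $u\in Q$ therefore has $\dist(u,A_Q+F)\le\sqrt\ell\,\eta\rho=\rho/8$, and $\dim A_Q<2n_0$. Map each point of $\Pi_{F^\perp}Q$ to its nearest point in the flat $\Pi_{F^\perp}A_Q$. The image has diameter at most $\rho$, so it can be covered by $17^{2n_0}$ balls of radius $\rho/8$. Splitting $Q$ accordingly gives cells whose projections onto $F^\perp$ have diameter at most $\rho/2$, as the next phase requires.

Suppose that all phases finish. Then $\dim F\le2\kappa\ell^2=k$, and the projection of each cell onto $F^\perp$ has diameter at most $\eps/2$. Choosing one point from each cell gives a set $\mathcal{C}$ with $\Theta\subseteq\mathcal{C}+F+\eps\B$ and
\[
\ln|\mathcal{C}|\le\ell^2(h+2\ell)+2\ell n_0\ln17\le H/2+2^{27}\ell^3<H .
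\]
This contradicts $H=H_k(\eps)$.
\end{proof}

\paragraph{The Environment.} Draw $J$ uniformly from $\{1,\dots,M\}$, and then draw $\theta^*$ uniformly from $S_J$. Let
\[
q=\frac{Mn\eta^2}{16}\ge M,\qquad b=\frac{4\gamma}{\eta\rho}\le\frac12 .
\]
In round $t$, let $\nu_j$ be the distribution on $S_j$ with $\nu_j(u)\propto\prod_{s<t}(1+r_sa_s^\top u)$, and let $\mu_j$ be its mean. Let $\Sigma$ be the average over $j$ of the covariance of $\Pi_{\mathcal W}u$ under $\nu_j$. By (i), $\tr\Sigma\le\rho^2$.

Let $\mathcal{G}\subseteq\mathcal{W}$ be spanned by $\Pi_{\mathcal W}\mu_1,\dots,\Pi_{\mathcal W}\mu_M$ and the eigenvectors of $\Sigma$ with eigenvalue greater than $\rho^2/q$. Then $\dim\mathcal{G}\le M+q\le2q$. The action set is
\[
\mathcal{A}_t=\mathcal{X}\cap b\B,\qquad\text{where}\quad\mathcal{X}=\mathcal{W}\cap\mathcal{G}^\perp .
\]
It depends only on past actions and rewards.

\paragraph{Information.} Given $J=j$, the history and $a_t$, the law of $\theta^*$ is $\nu_j$. Since $a_t^\top\mu_j=0$, the reward is then a fair sign, whatever the value of $j$. By induction, $J$ is independent of the history and of $a_t$. Therefore
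\begin{equation}\label{eq:var}
\E\big[(a_t^\top\theta^*)^2\big]=\E[a_t^\top\Sigma a_t]\le\frac{b^2\rho^2}{q}=\frac{256\gamma^2}{Mn\eta^4}\le\frac{\gamma^2}{16}.
\end{equation}
A sign with mean $x$ has KL divergence at most $x^2$ from a fair sign. By the chain rule, \eqref{eq:var}, $Mn\ge\kappa$ and \eqref{eq:kH}, the mutual information between $(J,\theta^*)$ and the whole history is at most
\begin{equation}\label{eq:info}
\frac{256\gamma^2T}{\kappa\eta^4}=\frac{2^{-11}T\eps^2}{k\ell^2}\le\frac h8 .
\end{equation}

\paragraph{Regret in Round $t$.} Let $E_j'\subseteq E_j$ be spanned by the left singular vectors of $\Pi_{E_j}\Pi_{\mathcal G}$ with singular value greater than $\eta/2$. The $E_j$ are orthogonal, so $\sum_j\|\Pi_{E_j}\Pi_{\mathcal G}\|_F^2\le\dim\mathcal{G}\le2q$. Hence $\sum_j\dim E_j'\le8q/\eta^2=Mn/2$. As $J$ is independent of the history, $\dim E_J'\le n$ with probability at least $1/2$.

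Let $A_j=\Pi_{E_j}\mu_j+E_j'$, and consider the event
\[
\mathcal{E}=\{\dim E_J'\le n\ \text{ and }\ \dist(\Pi_{E_J}\theta^*,A_J)\le\eta\rho\}.
\]
If $(J,\theta^*)$ were independent of the history, then (ii) would bound its probability by $e^{-h}$. Data processing for the KL divergence and \eqref{eq:info} give $h\,\mathbb{P}(\mathcal{E})-\ln2\le h/8$. So $\mathbb{P}(\mathcal{E})\le3/16$.

The vector $u=\Pi_{\mathcal W}(\theta^*-\mu_J)$ has norm at most $\rho$ by (i), and $u=\Pi_{\mathcal G}u+\Pi_{\mathcal X}\theta^*$. Therefore
\[
\dist(\Pi_{E_J}\theta^*,A_J)=\dist(\Pi_{E_J}u,E_J')\le\eta\rho/2+\|\Pi_{\mathcal X}\theta^*\| .
\]
When $\dim E_J'\le n$ and $\mathcal{E}$ fails, the best action thus has expected reward $b\|\Pi_{\mathcal X}\theta^*\|\ge b\eta\rho/2=2\gamma$. By \eqref{eq:var}, $\mathbb{P}(a_t^\top\theta^*>\gamma)\le1/16$. Altogether,
\[
\mathbb{P}(\Delta(a_t)\ge\gamma)\ge\tfrac12-\tfrac3{16}-\tfrac1{16}=\tfrac14 .
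\]
Summing over $t$ and fixing the worst value of $\theta^*$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

With standard Gaussian noise, $L_t(\theta^*)$ is a non-negative martingale with mean one \citep[Lemma A.2 and App.~B]{flynn}. We first force it to be exponentially small. This leaves enough slack in \eqref{eq:cmm} for wrong values of $v$ to survive. Consider the parameters $\theta_u=(u,e_1/2)$ with $u\in\{\pm1/(2\sqrt p)\}^p$.

\paragraph{First Part.} For the first $t_0=p\lfloor T/(2p)\rfloor$ rounds, the action sets are singletons. Each of the first $p$ coordinate vectors is offered $\lfloor T/(2p)\rfloor\ge p^2/4$ times. Let $\widehat u$ be the candidate whose signs match the empirical means. Under $\theta_u$, we have $\widehat u\ne u$ with probability at most $pe^{-p/32}$.

Let $\pi_u$ be the density of $\bm r_{t_0}$ under $\theta_u$. By \eqref{eq:cmm}, the product $\pi=\pi_uL_{t_0}(\theta_u)$ does not depend on $u$, and it integrates to one. Fix a $u$ with $\int_{\widehat u=u}\pi\le2^{-p}$, and set $\theta^*=\theta_u$. Then
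\[
\mathbb{P}\big(\widehat u=u,\ L_{t_0}(\theta^*)>e^{-p/2}\big)\le e^{p/2}2^{-p}.
\]
Now apply Ville's inequality from time $t_0$. Except with probability $pe^{-p/32}+e^{p/2}2^{-p}+e^{-p/4}$, we have $\ln L_t(\theta^*)\le-p/4$ for all $t\ge t_0$.

\paragraph{Second Part.} Let $\beta=\sqrt{p(n-1)/(100T)}\le1/10$. In all remaining rounds, offer $x_1=(0,\beta e_1)$ and $x_i=(0,2\beta e_i)$ for $i=2,\dots,n$. The action $x_1$ has expected reward $\beta/2$, and the others have expected reward zero.

Let $N_{i,t}$ be the number of plays of $x_i$ up to round $t$, and let $X_{i,t}$ be the sum of the noise in those plays. Apply Ville's inequ
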